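# An impossibility theorem for model-independent fusion in decentralised probabilistic and possibilistic filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralised filters alternate local predictions with a fusion rule. We ask of such a filter only that it should not become certain of a false hypothesis when every sensor, and every group of sensors, would identify the true one. We consider all deterministic, time-invariant rules that do not depend on the model, respect hard evidence, are invariant under refinement of the state space, are uniformly continuous, and bring an idle network to agreement. In both probability and possibility theory, we prove the following alternative. Either the rule fails the requirement almost surely on some correctly specified finite hidden Markov model, or the network agrees on the exact posterior of a fixed set of sensors, all heard by one node within a time step. The second statement concerns positive likelihoods and, in the possibilistic case, set-valued dynamics. It follows that arithmetic, geometric and harmonic averaging can all be misled. So can the asymptotically exact possibilistic filter of Houssineau et al., for every number of iterations that does not produce exact averaging. That filter does retain a guarantee when observation errors are possibilistic rather than random.

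**Keywords:** decentralised fusion, possibility theory, hidden Markov models, consistency

## 1. Introduction

A sensor network without a fusion centre needs a rule for merging the beliefs of neighbouring nodes. Geometric averaging [2] and arithmetic averaging [3] are the usual choices. They apply to any model, but they do not reproduce the centralised posterior.

Houssineau, Cai, Üney and Delande [1] attribute this loss to the lack of a well-founded fusion rule for probability distributions. They propose a possibilistic alternative in which the prior and the Markov transition are shared out among the nodes, much as in the federated Kalman filter [4]. Their filter is exact in the limit of infinitely many communication iterations per time step. This leaves two questions. Is a satisfactory probabilistic rule impossible, or has it merely not been found? And does possibility theory remove the obstruction when communication is finite?

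We study both questions under a weak notion of "satisfactory": the network should not converge to a false hypothesis on data from which every subset of its sensors would learn the true one. Within a class of rules defined by four structural assumptions, we show that this requirement already forces a fusion centre.

Existing guarantees cover two extreme kinds of dynamics. For a static state, arithmetic and geometric pooling learn the truth under identifiability conditions [5, 6]. For a contracting Markov transition, Kayaalp et al. [7] bound the gap between a geometric-averaging filter and the centralised one. Our misleading models lie in between. They combine a static hypothesis, such as the class of a target, with a hidden variable that keeps changing.

Several difficulties with dynamic states are well known. Common process noise correlates local tracks [8]. Evidence about different times cannot in general be merged compactly [9]. A single geometric fusion can distort the probability that a target exists [10]. These results identify particular mechanisms, and do not rule out a better choice of rule.

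Impossibility results for opinion pooling [11, 12] start from exact algebraic requirements, such as commutation with conditioning and marginalisation. Here such exactness is derived from a statistical requirement. In this respect our result resembles Whitmeyer's characterisation of Bayes' rule for a single agent [13]. The probabilistic half of the proof builds on two familiar ideas: pooled forecasts tend to be miscalibrated [14], and a misspecified posterior favours the hypothesis that predicts best [15]. A different route to false learning, in which agents pool their observation models, is studied in [16].

The contributions are the following.

1. We classify the beliefs on which a reliable protocol can agree, in both calculi, under Assumptions A1–A4 below (Theorem 1). No functional form, symmetry or monotonicity is imposed on the fusion rule.
2. We deduce that the standard averaging rules can be misled, and determine exactly when the filter of [1] can be (Corollaries 1 and 2).
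3. We show that keeping $M$ past states only extends the reach of the fusion centre from $L$ hops to at most $L(M+1)$ hops (Corollary 3). We also give a guarantee for the filter of [1] that holds for every $L$ when no uncertainty is random (Proposition 4).

Section 2 recalls filtering in the two calculi, and Section 3 defines the protocols. Section 4 states the main theorem, Section 5 applies it, and Section 6 concludes. All proofs are in Appendix A.

## 2. Review of probabilistic and possibilistic filtering

### 2.1. Beliefs and transitions

All state and observation spaces are finite. The symbol $\oplus$ denotes a sum in the probabilistic calculus and a maximum in the possibilistic one. Statements apply to both unless otherwise indicated.

A *belief* on $S$ is a function $f:S\to[0,1]$ with $\bigoplus_x f(x)=1$. It is *flat* if it is constant. A *transition* $g$ from $S'$ to $S$ assigns a belief $g(\cdot\,|\,x')$ on $S$ to each $x'\in S'$. It acts on beliefs by prediction:
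$$
(gf)(x)=\bigoplus_{x'}g(x\,|\,x')f(x').
$$
We write $(f\otimes f')(x,x')=f(x)f'(x')$.

Non-negative functions with the same support are compared by the Hilbert projective distance
$$
d(f,f')=\max_{x,x'}\log\frac{f(x)f'(x')}{f(x')f'(x)},
$$
where the maximum is over the support. Prediction, marginalisation and multiplication by a common likelihood do not increase $d$, since they are monotone and homogeneous. Two beliefs at distance at most $R$ have pointwise ratios in $[e^{-R},e^R]$.

### 2.2. Models and exact filters

Let $\mathcal V=\{1,\dots,n\}$, with $n\ge2$, be the set of sensors. A *model* consists of:

- state spaces $S_0,S_1,\dots$, where $S_0$ is a singleton;
- transitions $g_k$ from $S_{k-1}$ to $S_k$, so that $g_1$ is the prior;
- probability distributions $p_k^{(i)}(\cdot\,|\,x)$ for the observation of sensor $i$ at time $k$.

Data are *correctly specified* if they arise as follows. In the probabilistic calculus, the trajectory $(x_k)$ is drawn from the Markov chain. In the possibilistic calculus, it is a fixed trajectory of possibility one, meaning that $g_k(x_k\,|\,x_{k-1})=1$ for all $k$. In both cases the observations $y_k^{(i)}$ are drawn independently from $p_k^{(i)}(\cdot\,|\,x_k)$. The second case is the mixed setting of [1], with a possibilistic state and random observations.

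Write $h_k^{(i)}=p_k^{(i)}(y_k^{(i)}\,|\,\cdot)$. For a set $B$ of time–sensor pairs, the exact filter using the observations in $B$ is
$$
f_k\propto(g_kf_{k-1})\prod_{i:(k,i)\in B}h_k^{(i)}.\tag{1}
$$
The *exact filter of* $A\subseteq\mathcal V$ uses all observations of the sensors in $A$. Taking $A=\mathcal V$ gives the centralised filter.

## 3. Fusing information without knowledge of the model

The network stores a finite family of beliefs $f^{(j)}$, $j\in\mathcal J$. Usually $\mathcal J=\mathcal V$, but a node may store several beliefs. Let $\mathcal N_j\subseteq\mathcal V$ be the non-empty set of sensors whose data can reach belief $j$ within one time step. With $L$ communication iterations, these sensors are at most $L$ hops away.

A *protocol* is a recursion
$$
f_k^{(j)}=F_j\Big(\big(g_kf_{k-1}^{(j')}\big)_{j'\in\mathcal J},\ \big(h_k^{(i)}\big)_{i\in\mathcal N_j}\Big).\tag{2}
$$
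The deterministic maps $F_j$ are defined on every finite state space. They may depend on the network in any way. They do not depend on $k$, and they see the model only through their arguments.

We call an input *admissible* if the following two conditions hold. First, the predicted beliefs have a common support, to which the state space is restricted before $F_j$ is applied. Second, on this support the likelihoods are either all positive or all equal to the indicator of the same non-empty set. The assumptions below concern admissible inputs only. An *idle step* is a step with the identity transition and constant likelihoods.

**A1 (Hard evidence).** The output of $F_j$ has the same support as the likelihoods.

**A2 (Refinement).** Let $T:S\to S'$ be onto, and let $\rho$ be a transition from $S'$ to $S$ such that $\rho(\cdot\,|\,x')$ has support $T^{-1}(x')$. Then, for inputs on $S'$,
$$
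F_j\big((\rho f^{(j')})_{j'},(h^{(i)}\circ T)_{i\in\mathcal N_j}\big)=\rho\,F_j\big((f^{(j')})_{j'},(h^{(i)})_{i\in\mathcal N_j}\big).
$$

**A3 (Continuity).** For a fixed state space and fixed supports, $F_j$ is uniformly continuous with respect to $d$. In particular, likelihoods matter only up to positive constants.

**A4 (Agreement).** Under repeated idle steps, all beliefs converge in $d$ to a common limit. For each $S$ and $R$, the convergence is uniform over positive initial beliefs on $S$ with pairwise distances at most $R$.

Assumption A2 is a form of Čencov's invariance [17]. It says that fusion leaves alone any detail of the state on which all nodes agree and about which nothing is observed. It includes invariance under relabelling.

**Proposition 1.** *Under A1 and A2, the following hold for admissible inputs.*

1. *If all predicted beliefs equal $f$ and all likelihoods equal $\mathbf 1_C$, then every output is proportional to $f\mathbf 1_C$.*
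2. *If the predicted beliefs are $\pi\otimes f^{(j)}$ and the likelihoods depend only on the second component, then the outputs are $\pi\otimes\hat f^{(j)}$, where $\hat f^{(j)}$ are the outputs for the second component alone.*

Two families cover the most common rules. Let $W$ be a primitive doubly stochastic matrix, and set $\mathcal J=\mathcal V$ and $\mathcal N_j=\{i:W_{ji}>0\}$. For $\gamma>0$, consider
$$
f_k^{(j)}\propto\prod_{i\in\mathcal N_j}\big(g_kf_{k-1}^{(i)}\big)^{W_{ji}}\big(h_k^{(i)}\big)^{\gamma W_{ji}}.\tag{3}
$$
In the probabilistic calculus this is the diffusion filter of [7], and $\gamma=1$ gives geometric averaging.

In the possibilistic calculus, $\gamma=n$ gives the filter of [1] with discount factors $1/n$. Indeed, node $j$ of that filter stores $(f_k^{(j)})^{1/n}$ and predicts with $g_k^{1/n}$, and maxima commute with powers. Its $L$ iterations with weight matrix $\Gamma$ correspond to $W=(\Gamma^L)^\top$. The condition in [1] that all entries of $\Gamma^l$ tend to $1/n$ makes $W$ primitive and doubly stochastic.

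The second family fuses the normalised local posteriors $q_k^{(i)}\propto h_k^{(i)}\,g_kf_{k-1}^{(i)}$ by a power mean on their support:
$$
f_k^{(j)}\propto\Big(\sum_iW_{ji}\big(q_k^{(i)}\big)^\nu\Big)^{1/\nu},\qquad\nu\ne0.\tag{4}
$$
Arithmetic averaging is $\nu=1$, and harmonic averaging is $\nu=-1$.

**Proposition 2.** *The protocols (3) and (4) satisfy A1–A4 in both calculi.*

## 4. Reliable decentralised inference

A model has a *static hypothesis* if its state contains a component $\theta\in\{0,1\}$ that has a flat prior and never changes. It is *periodic* if its state spaces, transitions and observation laws repeat periodically after the first step. For a belief $f$, let
$$
\lambda(f)=\log\frac{f(\theta=1)}{f(\theta=0)},
$$
with marginals computed by $\oplus$.

We say that a protocol *can be misled* if there are a periodic model with a static hypothesis, and correctly specified data with $\theta=0$, for which both of the following hold almost surely:

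- the exact filter $f_k$ of every non-empty set of sensors satisfies $\lim_k\lambda(f_k)/k<0$;
- every belief of the protocol satisfies $\liminf_k\lambda(f_k^{(j)})/k>0$.

Thus each sensor alone learns the truth exponentially fast, and so does the centralised filter, while the whole network rejects the truth exponentially fast. A protocol that cannot be misled is called *reliable*.

**Example 1.** Two sensors fuse their posterior probabilities with equal weights, by arithmetic, geometric or harmonic averaging. At odd times a fair bit $x$ is drawn, and each sensor reads it correctly with probability $3/4$. At even times $x$ is replaced by a bit $z$, which both sensors read exactly. The probability that $z=x$ is $3/4$ if $\theta=0$ and $9/10$ if $\theta=1$.

If the two readings of $x$ differ, the fused belief on $x$ is flat and $\lambda$ does not change. With probability $5/8$ they agree. The fused belief then gives the common reading probability $3/4$, although its posterior probability is $9/10$.

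The network therefore predicts that $z$ matches this reading with probability $5/8$ under $\theta=0$, and $7/10$ under $\theta=1$. When $\theta=0$, the actual probability is $7/10$. The mean increment of $\lambda$ per period is
$$
\tfrac58\Big(\tfrac7{10}\log\tfrac{28}{25}+\tfrac3{10}\log\tfrac45\Big)\approx0.0077>0,
$$
so both nodes become certain that $\theta=1$. Each sensor alone sees a match frequency of $5/8$ and correctly concludes that $\theta=0$.

To describe the protocols that avoid such failures, we consider what they compute from finitely many observations. A *block* consists of state spaces and transitions up to a time $K$, with every state reachable. In the possibilistic calculus we also require its transitions to be $\{0,1\}$-valued, so that the dynamics are set-valued. This includes a static state with a flat prior.

Put $[K]=\{1,\dots,K\}$ and $I=[K]\times\mathcal V$, and let $h=(h_s)_{s\in I}$ be positive likelihoods. The *agreed belief* $\Phi(h)$ is the common limit obtained by running the protocol on the block and then idling. It is continuous in $h$ by A3 and A4. For $B\subseteq I$, let $E_B(h)$ be the output of (1) at time $K$.

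**Theorem 1.** *In either calculus, let a reliable protocol satisfy A1–A4. Then there are an index $j\in\mathcal J$ and a set $A\subseteq\mathcal N_j$ such that*
$$
\Phi(h)=E_{[K]\times A}(h)
$$
*for every block and all positive likelihoods $h$.*

The set $A$ depends on neither the block nor the data. Sensors outside $A$ have no effect on the agreed belief, however informative their likelihoods and however long the network communicates afterwards. In particular, a reliable protocol satisfying A1–A4 can use all sensors only if one node hears all of them between two predictions.

The proof has three stages. If $\Phi(h)$ is not the exact posterior of some subset of the observations, we turn the discrepancy into recurring evidence for a false hypothesis. A connectedness argument then shows that the subset is always the same. Finally, a parity construction shows that it must be heard by one node.

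Every non-empty set allowed by Theorem 1 does occur.

**Proposition 3.** *On a connected undirected network, let $\mathcal N_j$ be the set of nodes within $L\ge1$ hops of $j$. For every $j$ and every non-empty $A\subseteq\mathcal N_j$, there is a reliable protocol satisfying A1–A4 whose agreed belief is $E_{[K]\times A}$.*

**Remark 1.** The misleading model depends on the protocol. Its period may be long, the rate of false learning may be small, and it contains occasional bits that all sensors observe exactly. Theorem 1 excludes a guarantee over all finite models. It does not predict failure in a given application, such as the tracking scenarios of [1].

## 5. Consequences for sensor fusion

### 5.1. Fusion of local posteriors

**Corollary 1.** *Let $\mathcal J=\mathcal V$, and let a reliable protocol satisfying A1–A4 depend on its inputs only through the local posteriors $q_k^{(i)}$. Then the set $A$ in Theorem 1 consists of a single sensor. In particular, every protocol of the form (4) can be misled.*

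This holds even on a complete graph, so more communication does not repair such rules.

### 5.2. Asymptotically exact fusion

**Corollary 2.** *In either calculus, protocol (3) is reliable if and only if $\gamma=n$ and $W_{ji}=1/n$ for all $i,j$.*

The filter of [1] is therefore reliable exactly when $\Gamma^L=J$, where $J$ is the matrix with all entries $1/n$. For symmetric $\Gamma$, the identity $\Gamma^L-J=(\Gamma-J)^L$ shows that this requires $\Gamma=J$. With Metropolis weights on an incomplete graph, the filter can thus be misled for every finite $L$. This is compatible with its asymptotic exactness, because the misleading model depends on $L$.

### 5.3. Keeping past states

A natural remedy is to postpone marginalisation by keeping several consecutive states, as in accumulated state densities [18]. The *window version* of a model has state $(x_{k-M},\dots,x_k)$ at time $k$, where $x_l$ is the element of $S_0$ for $l\le0$.

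**Corollary 3.** *Let a protocol with $\mathcal J=\mathcal V$ satisfy A1–A4, and let $F_j$ read only the beliefs and likelihoods of nodes within $L$ hops of $j$. Suppose that it is run on window versions, and that no window version of a periodic model misleads it. Then there is a set $A$, lying within $L(M+1)$ hops of one node, such that for every block and all positive $h$ the agreed belief about the current state is $E_{[K]\times A}(h)$.*

Using every sensor then requires $L(M+1)$ to be at least the radius of the graph. This is also the condition under which all raw observations can be relayed to one node before the state they concern leaves the window.

### 5.4. Possibilistic observation errors

Suppose now that observations are also described by possibility functions, so that $\max_yp_k^{(i)}(y\,|\,x)=1$. A history $\omega$ of states and observations has possibility
$$
\Pi(\omega)=\prod_{k\ge1}\Big(g_k(x_k\,|\,x_{k-1})\prod_ih_k^{(i)}(x_k)\Big).
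$$
The possibility of an event is the supremum of $\Pi$ over it.

**Proposition 4.** *For the possibilistic protocol (3) with $\gamma=n$, every history with $\Pi(\omega)>0$ satisfies*
$$
\prod_jf_k^{(j)}(x_k)^{1/n}\ge\Pi(\omega)\qquad\text{for all }k.
$$
*Hence the event that $f_k^{(j)}(x_k)\to0$ for some $j$ has possibility zero.*

The inequality is of the same kind as the mini-bucket bound [19], and it holds for every $L$. It gives a precise sense in which possibility theory permits safe fusion of all sensors. It does not protect against persistent random noise, whose realisations typically have possibility zero.

## 6. Conclusion

Among model-independent protocols satisfying A1–A4, avoiding false certainty forces the network to agree, on every block, with a single exact filter fed by one neighbourhood. This turns the probabilistic difficulty that motivates [1] into a theorem. The same obstruction is present in possibility theory when observations are random.

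Randomised protocols, time-varying protocols and rules that use the structure of the model fall outside the theorem. It also remains open how fast false learning can be within standard tracking models.

## Appendix A. Theory

### A.1. Results in Section 3

**Proof of Proposition 1.** For part 1, let $T=\mathbf 1_C$, viewed as a map onto its range, and let $\rho$ be $f$ conditioned on the value of $T$. By A1, the output on the range of $T$ is concentrated at $1$. By A2, the output on $S$ is $\rho(\cdot\,|\,1)\propto f\mathbf 1_C$. For part 2, apply A2 with $T$ the second projection and $\rho$ the transition that adjoins a component with belief $\pi$. ∎

**Proof of Proposition 2.** A1 is immediate. Under refinement, each predicted belief and each local posterior acquires the same factor $\rho(x\,|\,T(x))$. Both formulas are homogeneous of degree one in this factor, and $\rho$ preserves normalisation. This gives A2. Both formulas are Lipschitz in $d$, by the bound on pointwise ratios in Section 2.1, which gives A3.

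For (3), an idle step multiplies the vector of log-beliefs, taken modulo constants, by $W$. Since $W^t\to J$, A4 follows.

For (4), fix states $x,x'$ and put $r_j=(f^{(j)}(x)/f^{(j)}(x'))^\nu$. An idle step replaces $r_j$ by an average of the $r_i$ with weights proportional to $W_{ji}f^{(i)}(x')^\nu$. The successive intervals $[\min_jr_j,\max_jr_j]$ are therefore nested, so the pairwise distances remain at most $R$. The normalised weights are then at least $e^{-|\nu|R}W_{ji}$.

Since $W$ is primitive, the intervals shrink geometrically, at a rate depending only on $W$, $\nu$ and $R$. Their initial length, divided by their initial lower endpoint, is at most $e^{|\nu|R}-1$. This proves A4. ∎

### A.2. Results in Section 4

Throughout this subsection, the protocol satisfies A1–A4.

Fix a block with final state space $S$, and equip it with positive observation laws. A *test* is a pair $(\kappa_0,\kappa_1)$ of positive transitions from $S$ to $\{0,1\}$. Its *score* is
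$$
\Delta(f,z)=\log\frac{(\kappa_1f)(z)}{(\kappa_0f)(z)}.
$$
Given a test and an integer $t$, an *epoch* has three phases, during all of which the state also carries $\theta$.

1. The block is run from its prior. Its transitions and observations do not involve $\theta$.
2. There are $t$ idle steps.
3. The state $(\theta,x)$ moves to $(\theta,z)$ according to $\kappa_\theta(z\,|\,x)$, and every sensor observes $z$ exactly.

The first transition of the next epoch discards $z$. Cycling through a list of $r$ tests, with scores $\Delta_1,\dots,\Delta_r$, defines a periodic model with a static hypothesis.

Take correctly specified data with $\theta=0$. In the possibilistic calculus, use the same trajectory in each cycle. In both calculi the data of successive cycles are then independent and identically distributed. For a belief-valued function $\Psi$ of the block's likelihoods, define
$$
\mathcal D(\Psi)=\sum_{e=1}^r\mathbb E\,\Delta_e\big(\Psi(h),z\big),
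$$
where, in the $e$-th term, $h$ and $z$ are those of the $e$-th epoch. This number does not depend on $t$.

**Lemma 1.** *If $\mathcal D(\Phi)>0$, and $\mathcal D(E_{[K]\times A})<0$ for every non-empty $A\subseteq\mathcal V$, then the protocol can be misled.*

**Proof.** For the exact filter of $A$, the log-odds are constant during phases 1 and 2. In phase 3 they change by $\Delta_e(E_{[K]\times A}(h),z)$. The strong law of large numbers gives the required negative limit.

For the protocol, choose $\varepsilon\in(0,1)$ with $r\varepsilon<\mathcal D(\Phi)$. By A1 and induction, all inputs are admissible, and each belief at the end of an epoch has support $\{0,1\}\times\{z\}$. We regard it as a positive belief on $\theta$. On such beliefs, $d$ is the absolute difference of log-odds.

We claim that there are $\eta>0$ and $t$ with the following property. Suppose the beliefs at the start of an epoch have pairwise distances at most $\eta$, and let $\pi$ be one of them. Then the beliefs at its end again have pairwise distances at most $\eta$, and
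$$
\big|\lambda(f^{(j)})-\lambda(\pi)-\Delta_e(\Phi(h),z)\big|\le\varepsilon\qquad\text{for all }j.\tag{5}
$$

*Choice of $\eta$.* Compare the actual run with a reference run in which all beliefs start at $\pi$. By Proposition 1(2), the reference beliefs in phases 1 and 2 are $\pi\otimes\bar f_k^{(j)}$, where $\bar f_k^{(j)}$ are the beliefs obtained without $\theta$. Their log-odds equal $\lambda(\pi)$, and under indefinite idling they converge to $\pi\otimes\Phi(h)$. Since $h$ takes finitely many values, their pairwise distances at the end of phase 1 are bounded by some $R$ independent of $\pi$ and $h$.

Consider the maps given by $s$ idle steps, $s\ge0$, on families of beliefs with pairwise distances at most $R+1$. Each is uniformly continuous by A3, and they converge uniformly by A4. They are therefore uniformly equicontinuous.

Phase 1 is also uniformly continuous in the starting beliefs. Hence there is $\eta>0$, independent of $\pi$ and $h$, such that the actual run stays within $\varepsilon/2$ of the reference run throughout phase 1 and any number of idle steps. In particular, the limit $c$ of the actual run under indefinite idling satisfies
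$$
d\big(c,\pi\otimes\Phi(h)\big)\le\varepsilon/2.\tag{6}
$$

*Choice of $t$.* If all beliefs were equal to $c$, then by Proposition 1(1) phase 3 would return the exact update $c'$ of $c$. By A3, there is $\delta>0$, independent of $c$, such that beliefs within $\delta$ of $c$ give outputs within $\min(\eta,\varepsilon)/2$ of $c'$. One $\delta$ serves for all the finitely many tests and values of $z$. By A4, a single $t$ ensures that phase 2 always ends within $\delta$ of $c$.

The outputs then have pairwise distances at most $\eta$. The exact update does not increase $d$, and it sends $\pi\otimes\Phi(h)$ to a belief with log-odds $\lambda(\pi)+\Delta_e(\Phi(h),z)$. Together with (6), this gives (5) and proves the claim.

All beliefs agree initially, so the claim applies to every epoch. Summing (5) and using the strong law, the log-odds of each belief grow asymptotically by at least $\mathcal D(\Phi)-r\varepsilon>0$ per cycle. During phases 1 and 2 they stay within $\varepsilon/2$ of $\lambda(\pi)$. Hence $\liminf_k\lambda(f_k^{(j)})/k>0$ almost surely for every $j$. ∎

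The next two lemmas use the following observation laws. Given positive likelihoods $h=(h_s)_{s\in I}$, rescale them so that $h_s\le1$. Let $(N_s)_{s\in I}$ be distinct powers of two, and let $\tau\in(0,1)$. Observation $s$ is binary, with
$$
\mathbb P(\text{observation }s\text{ equals }1\,|\,x)=\tau^{N_s}h_s(x).\tag{7}
$$
We identify an outcome with the set $Y\subseteq I$ of observations equal to $1$. The outcome $Y=I$ has positive probability, and its agreed belief is $\Phi(h)$.

**Lemma 2.** *In the probabilistic calculus, a reliable protocol satisfies $\Phi(h)\in\{E_B(h):B\subseteq I\}$ for every block and every positive $h$.*

**Proof.** Suppose that $v^*=\Phi(h)$ is none of the $E_B(h)$, and use the laws (7). As $\tau\to0$,
$$
\mathbb P(x_K=x,\,Y=B)=\tau^{\sum_{s\in B}N_s}\big(c_BE_B(h)(x)+o(1)\big),\qquad c_B>0.
$$
The exponents are distinct for distinct $B$. For any non-empty family $\mathcal Y$ of outcomes, the law of $x_K$ given $Y\in\mathcal Y$ therefore tends to $E_B(h)$, where $B\in\mathcal Y$ has the smallest exponent. There are finitely many families, so we can fix $\tau$ such that none of these conditional laws equals $v^*$.

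Let $V$ be the agreed belief, viewed as a function of the random outcome. For each value $v$ of $V$, put
$$
\delta_v(x)=\mathbb P(x_K=x,\,V=v)-\mathbb P(V=v)\,v(x).
$$
Each $\delta_v$ has sum zero, and $\delta_{v^*}\ne0$ by the choice of $\tau$. Consider the rational function
$$
Q(b)=\sum_v\frac{\langle\delta_v,b\rangle}{\langle v,b\rangle\,(1-\langle v,b\rangle)},\qquad b\in\mathbb R^S.
$$
Neither $\delta_{v^*}$ nor any $v\ne v^*$ is a multiple of $v^*$. The hyperplane $\langle v^*,b\rangle=0$ therefore contains a point at which $\langle\delta_{v^*},b\rangle\ne0$ and $\langle v,b\rangle\notin\{0,1\}$ for all $v\ne v^*$. Near that point exactly one term of $Q$ is unbounded. Thus $Q$ is not the zero rational function, and $Q(b)\ne0$ for some $b\in(0,1)^S$.

Use the single test given by $\kappa_0(1\,|\,x)=b(x)$ and $\kappa_1(1\,|\,x)=b(x)+\varepsilon$. Under $\theta=0$,
$$
\mathbb P(z=1,\,V=v)=\langle\delta_v,b\rangle+\mathbb P(V=v)\langle v,b\rangle.
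$$
Expanding the score in $\varepsilon$ gives
$$
\mathcal D(\Phi)=\varepsilon\sum_v\left(\frac{\mathbb P(z=1,V=v)}{\langle v,b\rangle}-\frac{\mathbb P(z=0,V=v)}{1-\langle v,b\rangle}\right)+O(\varepsilon^2)=\varepsilon Q(b)+O(\varepsilon^2).
$$
This is positive for small $\varepsilon$ with the sign of $Q(b)$.

If an exact filter holds the belief $f$, then $\kappa_0f$ is the true conditional law of $z$ given the observations it has used. Its conditional expected score is $-\mathrm{KL}(\kappa_0f\,\|\,\kappa_1f)<0$. Lemma 1 now contradicts reliability. ∎

Possibilistic posteriors are not conditional frequencies, so a different test is needed. For a positive belief $f$ and a state $x^*$, define
$$
[f]_{x^*}(x)=\max\Big\{0,\ \log\frac{f(x)}{f(x^*)}\Big\},\qquad x\in S\setminus\{x^*\}.
$$

**Lemma 3.** *In the possibilistic calculus, let the protocol be reliable. For every block, every positive $h$ and every $x^*\in S$, there is $B\subseteq I$ with $[\Phi(h)]_{x^*}=[E_B(h)]_{x^*}$.*

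**Proof.** We omit the subscript $x^*$. Suppose that $u^*=[\Phi(h)]$ is none of the $[E_B(h)]$. The transitions are $\{0,1\}$-valued and every state is reachable, so $E_\emptyset$ is flat. Hence $u^*\ne0$. For the same reason, some trajectory of possibility one ends at $x^*$. We take it as the true trajectory in each block, followed by $z=1$.

Use the laws (7). On outcome $Y$, the exact filter of $A$ tends to $E_{Y\cap([K]\times A)}(h)$ as $\tau\to0$. Fix $\tau$ so small that $[f]\ne u^*$ whenever $f$ is the output of the exact filter of any $A$ on any outcome. Let $\mathcal U$ be the finite set of non-zero vectors $[f]$, where $f$ ranges over these outputs and the agreed beliefs on all outcomes.

For $a\in[0,\infty)^{S\setminus\{x^*\}}$, put
$$
m_a(u)=\max\Big\{0,\ \max_x\big(u(x)-a(x)\big)\Big\}.
$$
The functions $a\mapsto m_a(u)$, $u\in\mathcal U$, are linearly independent. To see this, suppose that $\sum_uc_um_a(u)=0$ for all $a$. The right derivative in the direction $(1,\dots,1)$ gives $\sum_{u\not\le a}c_u=0$, where the order is coordinatewise. Taking $a=0$ gives $\sum_uc_u=0$, so $\sum_{u\le a}c_u=0$ for every $a$. If some coefficient were non-zero, taking for $a$ a minimal $u$ with $c_u\ne0$ would give a contradiction.

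Consequently, the vectors $(m_a(u))_{u\in\mathcal U}$ span $\mathbb R^{\mathcal U}$. There is thus a finite linear combination $\varphi$ of the functions $m_a$ that equals $1$ at $u^*$ and vanishes on the rest of $\mathcal U\cup\{0\}$. With expectations taken over the outcome, it satisfies
$$
\mathbb E\,\varphi([\Phi])>\max\Big\{0,\ \max_A\mathbb E\,\varphi\big([E_{[K]\times A}]\big)\Big\}.\tag{8}
$$
This strict inequality survives rational approximation of the coefficients and clearing of denominators. We may therefore assume that $\varphi$ is a finite sum of terms $\pm m_a$.

We now realise each term as a score. Given vectors $a_0,a_1$, define
$$
\kappa_\theta(0\,|\,\cdot)=1,\qquad\kappa_\theta(1\,|\,x^*)=1,\qquad\kappa_\theta(1\,|\,x)=e^{-a_\theta(x)}\quad(x\ne x^*).
$$
The true trajectory retains possibility one, and
$$
\Delta(f,1)=m_{a_1}([f])-m_{a_0}([f]).
$$
Taking either $a_0$ or $a_1$ so large that its term vanishes on $\mathcal U$ gives $\pm m_a$.

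Finally, choose $\beta$ strictly between the two sides of (8). Add a test with $\kappa_0\equiv1$, $\kappa_1(0\,|\,\cdot)=1$ and $\kappa_1(1\,|\,\cdot)=e^{-\beta}$, whose score at $z=1$ is $-\beta$. The resulting list of tests has $\mathcal D(\Phi)>0>\mathcal D(E_{[K]\times A})$ for all $A$. Lemma 1 contradicts reliability. ∎

For a block, define its *extension* by adjoining an independent static component $\sigma\in\{1,2,3\}$ with a flat prior. For $\xi=(\xi_s(\sigma))\in\mathbb R^{I\times\{1,2,3\}}$, give the extension the likelihoods $h_s(x)e^{\xi_s(\sigma)}$. Denote its agreed and exact beliefs by $\Phi(h,\xi)$ and $E_B(h,\xi)$. With $\xi_B=\sum_{s\in B}\xi_s$, we have
$$
E_B(h,\xi)(x,\sigma)\propto E_B(h)(x)\,e^{\xi_B(\sigma)},\qquad\Phi(h,0)(x,\sigma)\propto\Phi(h)(x).\tag{9}
$$
The second identity follows from Proposition 1(2).

**Lemma 4.** *The conclusion of Lemma 2 also holds in the possibilistic calculus.*

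**Proof.** Let $\Lambda$ be the countable additive group generated by the numbers $\log E_B(h)(x)$. Call $\xi$ *generic* if no non-trivial integer combination of its coordinates belongs to $\Lambda$. Generic vectors form the complement of countably many hyperplanes, so they are dense.

Fix a generic $\xi$, and put $\phi=\log\Phi(h,\xi)$ and $e_B=\log E_B(h,\xi)$. For states $w,w'$ of the extension, with static components $\sigma_w,\sigma_{w'}$, (9) gives
$$
e_B(w)-e_B(w')\equiv\xi_B(\sigma_w)-\xi_B(\sigma_{w'})\pmod\Lambda.\tag{10}
$$
Let $Z$ be the set of minimisers of $\phi$, and let $U$ be its complement. If $U$ is empty, then $\Phi(h,\xi)$ is flat and equals $E_\emptyset(h,\xi)$.

Otherwise, apply Lemma 3 to the extension at each $m\in Z$. It gives a set $B(m)$ such that
$$
\phi(w)-\phi(m)=e_{B(m)}(w)-e_{B(m)}(m)>0\qquad(w\in U),\tag{11}
$$
$$
e_{B(m)}(m')\le e_{B(m)}(m)\qquad(m'\in Z).\tag{12}
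$$
By (11), each $B(m)$ is non-empty.

Suppose that all points of $U$ have the same static component. Choose $w\in U$ and $m,m'\in Z$ with three different static components. Since $\phi(m)=\phi(m')$, (10) and (11) give
$$
\xi_{B(m)}(\sigma_w)-\xi_{B(m)}(\sigma_m)-\xi_{B(m')}(\sigma_w)+\xi_{B(m')}(\sigma_{m'})\in\Lambda.
$$
For $s\in B(m)$, the coefficient of $\xi_s(\sigma_m)$ is $-1$. This contradicts genericity.

Hence $U$ contains points $w,w'$ with $\sigma_w\ne\sigma_{w'}$. By (10) and (11), for every $m\in Z$,
$$
\phi(w)-\phi(w')\equiv\xi_{B(m)}(\sigma_w)-\xi_{B(m)}(\sigma_{w'})\pmod\Lambda.
$$
Genericity forces all the $B(m)$ to be the same set $B$. By (12), $e_B$ is constant on $Z$. By (11), $\phi-e_B$ is then constant everywhere, so $\Phi(h,\xi)=E_B(h,\xi)$.

Let $\xi\to0$ through generic vectors, along a subsequence on which $B$ is fixed. Continuity and (9) give $\Phi(h)=E_B(h)$. ∎

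**Lemma 5.** *In either calculus, for a reliable protocol there is $A\subseteq\mathcal V$ such that $\Phi(h)=E_{[K]\times A}(h)$ for every block and every positive $h$.*

**Proof.** First consider the block of length $K$ consisting only of the static component $\sigma$, with likelihoods $e^{\xi_s}$. For $B\ne B'$, the two exact beliefs coincide precisely when $\xi_B-\xi_{B'}$ is constant on $\{1,2,3\}$. This defines a linear subspace of codimension two. The complement $\Xi$ of these finitely many subspaces is connected and dense.

By Lemmas 2 and 4, the relatively closed sets $\{\xi\in\Xi:\Phi=E_B\}$ cover $\Xi$. They are disjoint and finite in number, so one of them is all of $\Xi$. By continuity, $\Phi=E_{B_K}$ for a single set $B_K$ and all $\xi$.

Define $A$ by $B_1=\{1\}\times A$. Suppose that all likelihoods are constant except at time $k$. By Proposition 1(1), the beliefs are flat before time $k$. From then on, the run is that of the block of length one followed by idle steps. Hence $\{i:(k,i)\in B_K\}=A$ for every $k$, that is, $B_K=[K]\times A$.

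Now take any block of length $K$, and fix $\xi\in\Xi$. By (9), the beliefs $E_B(h,\xi)$ have pairwise distinct marginals on $\sigma$, whatever $h$ is. By Lemmas 2 and 4, there is therefore a unique $B$ with $\Phi(h,\xi)=E_B(h,\xi)$. The set of positive $h$ is connected, so by continuity $B$ does not depend on $h$.

When all $h_s$ are constant, Proposition 1(2) shows that the run is the static run on $\sigma$, multiplied by a belief on $x$ common to the whole network. Thus $B=B_K=[K]\times A$. Letting $\xi\to0$ within $\Xi$ and using (9) completes the proof. ∎

**Proof of Theorem 1.** Let $A$ be given by Lemma 5. Suppose that $A\not\subseteq\mathcal N_j$ for every $j$, so that in particular $A\ne\emptyset$.

Consider the block with $K=2$, with a flat prior on $S_1=\{0,1\}^A$, and with the deterministic transition from $x$ to its parity $\sum_{i\in A}x_i\bmod2$. Put $h_1^{(i)}(x)=2^{x_i}$ for $i\in A$, and let all other likelihoods be constant.

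Fix $j$ and choose $i\in A\setminus\mathcal N_j$. At time 1, none of the arguments of $F_j$ depends on $x_i$. By Proposition 1(2), neither does $f_1^{(j)}$. Flipping $x_i$ changes the parity, so $g_2f_1^{(j)}$ is flat. This holds for every $j$, so $\Phi(h)$ is flat by Proposition 1(1).

The exact posterior $E_{[2]\times A}(h)$ is not flat. In the probabilistic calculus, its unnormalised weights for even and odd parity differ by
$$
\sum_x(-2)^{\sum_ix_i}=(1-2)^{|A|}\ne0.
$$
In the possibilistic calculus, the two weights are $2^{|A|}$ and $2^{|A|-1}$ in some order. This contradicts Lemma 5. ∎

**Proof of Proposition 3.** Choose a spanning tree rooted at $j$. The root runs the exact filter of $A$. Every other node updates its parent's predicted belief with its own likelihood. Assumptions A1–A3 hold because each node performs a Bayes update. During idle steps, the root's belief reaches all nodes in at most $n$ steps, which gives A4 and identifies $\Phi$. The protocol cannot be misled, since one of its beliefs is the exact filter of a non-empty set of sensors. ∎

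### A.3. Results in Section 5

**Proof of Corollary 1.** Take $K=1$, a flat prior, and the same non-constant positive likelihood $\ell$ at every sensor. The local posteriors are the same as for a common predicted belief proportional to $\ell$ with constant likelihoods. Proposition 1(1) gives $\Phi\propto\ell$, while Theorem 1 gives $\Phi\propto\ell^{|A|}$. Hence $|A|=1$.

For (4), take two states, and let a single sensor $i$ have a non-constant likelihood. Order the two states so that the ratios $r_j$ from the proof of Proposition 2, computed for the local posteriors, satisfy $r_i>1$ and $r_j=1$ for $j\ne i$. By primitivity, all ratios exceed $1$ after finitely many fusions, and their minimum never decreases. Thus $\Phi$ is not flat. If the protocol were reliable, every $i$ would belong to $A$, contradicting $|A|=1<n$. ∎

**Proof of Corollary 2.** If $\gamma=n$ and $W=J$, every node runs the centralised filter, so the protocol is reliable.

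Conversely, suppose that it is reliable. For $K=1$ and a flat prior, double stochasticity gives $\Phi\propto\prod_i(h_1^{(i)})^{\gamma/n}$. Theorem 1 forces $\gamma=n$ and $A=\mathcal V$.

If $W\ne J$, there is $\xi\in\mathbb R^n$ with $\sum_i\xi_i=0$ and $W\xi\ne0$. Take a flat prior on $S_1=\{0,1,2\}$ and the likelihoods $h_1^{(i)}=(1,1,e^{\xi_i})$. Let the second transition merge states $1$ and $2$, and let the likelihoods at time 2 be constant.

Put $\psi(a)=\log(1\oplus e^a)$. The centralised log-odds of the merged state against state $0$ are $\psi(0)$. The predicted log-odds at node $j$ are $\psi(n(W\xi)_j)$, so the agreed log-odds are
$$
\frac1n\sum_j\psi\big(n(W\xi)_j\big).
$$
The numbers $(W\xi)_j$ sum to zero and are not all zero. For $\psi(a)=\log(1+e^a)$, the average exceeds $\psi(0)$ by strict convexity. For $\psi(a)=\max\{0,a\}$, it exceeds $\psi(0)$ because one of the numbers is positive. Either case contradicts Theorem 1. ∎

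**Proof of Corollary 3.** Follow each block by at least $M$ idle steps. Its reachable windows are then the constant sequences $(x,\dots,x)$, which A2 identifies with $S$. Further idle steps of the model are idle steps on this set. Hence $\Phi$ is well defined and continuous.

In Lemma 1, count these $M$ steps as part of phase 1, and append $M$ idle steps to phase 3. At the end of an epoch, the window then contains only $(\theta,z)$. In the next epoch, the known value of $z$ takes the place of the initial padding, which is only a relabelling.

The lengthened phase 3 has admissible inputs and is uniformly continuous. By Proposition 1(1), each of its steps is exact when all beliefs agree. These are the only properties of phase 3 used in Lemma 1, so that lemma holds with a window version as the misleading model.

Lemmas 2–5 then hold with the same proofs. Indeed, taking windows leaves the exact filters of the current state unchanged, commutes with adjoining a static component, and only relabels a static block. We obtain a set $A$ with $\Phi=E_{[K]\times A}$.

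Finally, use the parity block from the proof of Theorem 1. At times $1,\dots,M+1$, its window is a relabelling of $x\in\{0,1\}^A$. By induction on $k\le M+1$, the belief $f_k^{(j)}$ does not depend on $x_i$ when $i$ is more than $kL$ hops from $j$. Indeed, none of the arguments that $F_j$ reads then depends on $x_i$, and the unread arguments can be replaced by flat ones, so Proposition 1(2) applies.

At time $M+2$, the window contains only the parity. If no node is within $L(M+1)$ hops of all of $A$, then every predicted belief at that time is flat. Hence $\Phi$ is flat, whereas the exact posterior is not. This is a contradiction. ∎

**Proof of Proposition 4.** Every factor on the right of (3) is at most $1$, so normalisation can only increase the product. Moreover,
$$
(g_kf_{k-1}^{(i)})(x_k)\ge g_k(x_k\,|\,x_{k-1})\,f_{k-1}^{(i)}(x_{k-1}).
$$
Take the product of (3) over $j$, raise it to the power $1/n$, and use $\sum_jW_{ji}=1$. This gives
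$$
\prod_jf_k^{(j)}(x_k)^{1/n}\ge g_k(x_k\,|\,x_{k-1})\prod_ih_k^{(i)}(x_k)\prod_if_{k-1}^{(i)}(x_{k-1})^{1/n}.
$$
When $\Pi(\omega)>0$, induction shows that all factors are positive along the trajectory, so the normalisations are well defined. It also shows that the left-hand side is at least the product of the first $k$ factors of $\Pi(\omega)$, and hence at least $\Pi(\omega)$.

Each belief is bounded by $1$, so $f_k^{(j)}(x_k)\ge\Pi(\omega)^n$ for all $j$ and $k$. Convergence to zero is therefore possible only when $\Pi(\omega)=0$. ∎
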